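\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lema}[theo]{Lemma}
\newtheorem{clai}[theo]{Claim}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ud}{\,\mathrm{d}}

\title{Tuples of SAT Assignments in Random Boolean Formul\ae:\\
the Range of Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daud\'e, M\'ezard, Mora and Zecchina proved that in random $K$-SAT with $K\geq3$, every feasible condition on the Hamming distance between two SAT assignments has a sharp threshold. We find the order of magnitude of the number of assignments at which this statement stops being true. Fix $K\geq3$ and let $N$ be the number of variables. If $m=o(\sqrt{N/\ln N})$, every feasible condition on the pairwise distances of $m$ SAT assignments has a sharp threshold, whose location may depend on $N$. In the other direction, we construct a metric on $O(\sqrt{N/\ln N})$ points with a coarse threshold: at every small enough clause density $\alpha$, it occurs among the SAT assignments with probability tending to $e^{\lambda/2}\sqrt{1-\lambda}$, where $\lambda=K(K-1)\alpha$. The critical order becomes $(N/\ln N)^{1/r}$ for conditions on the even overlaps up to a fixed even order $r$, and $\ln N$ for tuples prescribed up to an isometry of the cube.
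\end{abstract}

\section{Introduction and outline}

Take $N$ Boolean variables. A $K$-clause is a disjunction of $K$ literals on distinct variables, a formula is a set of $K$-clauses, and a SAT assignment is a point of $\{0,1\}^N$ that satisfies all the clauses of the formula. The random formula $F_K(N,\alpha N)$ consists of $\lfloor\alpha N\rfloor$ clauses, drawn independently and uniformly. The integer $K\geq 3$ is fixed throughout, and `w.h.p.' means with probability tending to $1$ as $N\to\infty$.

We say that a property of formulas has a \emph{sharp threshold} if there is a sequence $\alpha_N$ such that, for every $\epsilon\in(0,1)$,
\begin{equation}\label{sharp}
\lim_{N\to\infty}\bP\bigl(F_K(N,\alpha N)\text{ has the property}\bigr)=
\begin{cases}1&\text{if }\alpha=(1-\epsilon)\alpha_N,\\ 0&\text{if }\alpha=(1+\epsilon)\alpha_N.\end{cases}
\end{equation}
Friedgut \cite{Fri99} showed that satisfiability has a sharp threshold. For this property $\alpha_N$ is now known to converge. This is due to Ding, Sly and Sun \cite{DSS} for large $K$, and to Carenini \cite{Car} for all $K\geq 3$, with a second proof by OpenAI \cite{OAI}. The last two works also give polynomial bounds on the transition window; see \cite{Gam} for an exposition.

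To study the shape of the solution set, one asks for several SAT assignments in a prescribed relative position. Daud\'e, M\'ezard, Mora and Zecchina \cite{DMMZ} did this for pairs, and found a gap in the set of distances when $K$ is large. Their second moment computation produces pairs with probability bounded away from zero, and they raise this probability to $1-o(1)$ with a sharp threshold theorem. They observe that this theorem needs no assumption on the set of allowed distances.

\begin{theo}[{\cite[Section 5]{DMMZ}}]\label{pairs}
Let $K\geq3$ and let $J_N$ be any non-empty subset of $\{0,\ldots,N\}$. The existence of two SAT assignments whose Hamming distance lies in $J_N$ has a sharp threshold.
\end{theo}

Larger tuples have since become a standard tool, because the absence of tuples with certain overlaps obstructs broad classes of algorithms \cite{GS,BH}. K{\i}z{\i}lda\u{g} \cite{Kiz} located the onset of the symmetric overlap gap for $m$-tuples, when $m$ is fixed and $K$ grows at least like $\ln N$. For large fixed $K$, the existence part of that work concerns assignments that may violate a small fraction of the clauses. We know of no published analogue of Theorem~\ref{pairs} for $m\geq3$. In this paper we determine how far it extends.

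\begin{defi}
The \emph{distance matrix} of $m$ assignments is the matrix of their pairwise Hamming distances. Given a set $J$ of distance matrices of $m$-tuples in $\{0,1\}^N$, a formula is \emph{$J$-satisfiable} if it has $m$ SAT assignments whose distance matrix lies in $J$.
\end{defi}

\begin{theo}\label{main}
Let $K\geq3$ and $m=o(\sqrt{N/\ln N})$. For every sequence of non-empty sets $J_N$ of distance matrices of $m$-tuples in $\{0,1\}^N$, $J_N$-satisfiability has a sharp threshold, with
\[
\frac1{K(K-1)}-o(1)\leq\alpha_N\leq 2^K.
\]
\end{theo}

Our second result shows that the order $\sqrt{N/\ln N}$ cannot be improved, even when $J_N$ has one element.

\begin{theo}\label{coarse}
There is an absolute constant $C$ with the following property. For every $K\geq3$ there exist $\alpha_0>0$ and, for all large $N$, a distance matrix $d_N$ of at most $C\sqrt{N/\ln N}$ distinct points of $\{0,1\}^N$, such that for every fixed $\alpha\in(0,\alpha_0]$ the probability that $F_K(N,\alpha N)$ is $\{d_N\}$-satisfiable tends to
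\begin{equation}\label{limit}
e^{\lambda/2}\sqrt{1-\lambda},\qquad \lambda=K(K-1)\alpha .
\end{equation}
\end{theo}

The limit \eqref{limit} lies strictly between $0$ and $1$ on a whole interval of densities, which rules out \eqref{sharp}. Repeating points gives an example for every larger $m$.

Distances do not determine a tuple, and finer descriptions lead to smaller critical sizes. The \emph{overlap} of $k$ assignments $\sigma^1,\ldots,\sigma^k$ is $\sum_i(-1)^{\sigma^1_i+\cdots+\sigma^k_i}$, and $k$ is its \emph{order}. Overlaps of even order are invariant under the isometries of the cube, that is, under permuting and negating variables. A condition on $m$-tuples is \emph{feasible} if some $m$-tuple in $\{0,1\}^N$ meets it. To each condition we attach the property of having $m$ SAT assignments that meet it.

\begin{theo}\label{higher}
Let $K\geq3$. The constants below may depend on $K$ and $r$.
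\begin{itemize}
\item[(a)] Fix an even $r\geq2$. If $m=o((N/\ln N)^{1/r})$, every feasible condition on the overlaps of even order at most $r$ has a sharp threshold. For some $m=O((N/\ln N)^{1/r})$, one such condition has the limiting probability \eqref{limit} for all small enough $\alpha>0$.
\item[(b)] If $2^m=o(N)$, every feasible condition that is invariant under the isometries of the cube has a sharp threshold. For some $m=O(\ln N)$, one such condition has the limiting probability \eqref{limit} for all small enough $\alpha>0$.
\end{itemize}
\end{theo}

Theorem~\ref{coarse} prescribes the distances exactly. One may also prescribe them up to a resolution $w$, as in the definition of $x$-satisfiability in \cite{DMMZ}. Wide transitions then occur only at a bounded number of resolutions, however large $m$ is.

\begin{theo}\label{resolution}
For every $K\geq3$ and $\epsilon>0$ there exist $C$ and $N_0$ such that the following holds for all $N\geq N_0$, all $m$ and every real $m\times m$ matrix $d$. Let $Q_w(\alpha)$ be the probability that $F_K(N,\alpha N)$ has $m$ SAT assignments whose distance matrix is within $w$ of $d$ in every entry. For all but at most $C$ integers $w\geq0$, there is a number $\beta_w$ such that $Q_w(\alpha)\geq1-\epsilon$ for $0\leq\alpha\leq\beta_w-\epsilon$, and $Q_w(\alpha)\leq\epsilon$ for $\alpha\geq\beta_w+\epsilon$.
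\end{theo}

Like the proof of Theorem~\ref{pairs}, our proof of sharpness starts from Bourgain's criterion. The argument of \cite{DMMZ} continues with a supersaturation theorem and a colouring claim, with one colour per assignment. For $K=3$ the claim says that in a two-colouring of the edges of a complete bipartite graph, some colour touches every vertex of one side. This is false for three colours: let each vertex forbid one colour, with all three choices occurring on each side.

We use instead the fact that a clause becomes a tautology when one of its literals is identified with the negation of another. Hatami and Molloy \cite{HM} also used contractions to dispose of a small obstruction, in their work on random homomorphism problems. The additional difficulty here is that an identification must leave all the distances unchanged. We correct them on isolated variables, using the exchange argument behind the integer Carath\'eodory bound of Eisenbrand and Shmonin \cite{ES}.

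Section~\ref{secsharp} proves a general sharpness theorem, from which Theorem~\ref{main} follows, and then Theorem~\ref{resolution}. Section~\ref{seccoarse} builds the example of Theorem~\ref{coarse}. Section~\ref{sechigher} proves Theorem~\ref{higher}, and Section~\ref{secconcl} discusses what remains open.

\section{Sharp thresholds: the splitting method}\label{secsharp}

\subsection{Additive statistics and monotone properties}

We write an $m$-tuple of assignments as an $m\times N$ matrix $X$ with entries in $\{0,1\}$. Its rows are the assignments, and its column $X_i$ lists the $m$ values of variable $i$. The matrix \emph{satisfies} a formula if all its rows do. The complement of a column $c$ is written $\bar c$.

An \emph{additive statistic} is a map
\[
\Phi(X)=\sum_{i=1}^N\phi(X_i),
\]
where $\phi$ sends $\{0,1\}^m$ to an abelian group $\Gamma$ and $\phi(\bar c)=\phi(c)$ for all $c$. Let $\cR$ be the set of values of $\Phi$ on $m\times N$ matrices, and let $J\subset\cR$. A \emph{witness} for a formula is a matrix $X$ that satisfies it and has $\Phi(X)\in J$. The formula is \emph{$J$-satisfiable} if it has a witness. All of $m$, $\Gamma$, $\phi$ and $J$ may depend on $N$.

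\begin{theo}\label{general}
Let $K\geq3$. If $\ln|\cR|=o(N)$ and $J\neq\emptyset$, then $J$-satisfiability has a sharp threshold, with $\frac1{K(K-1)}-o(1)\leq\alpha_N\leq2^K$.
\end{theo}

The distance matrix is an additive statistic with $|\cR|\leq(N+1)^{m^2}$. Theorem~\ref{main} is therefore a special case.

We work with a product measure. Let $\cN=2^K\binom NK$, and let $G_\alpha$ contain each clause independently with probability $p=\alpha N/\cN$. The number of clauses of $G_\alpha$ is concentrated, and $F_K(N,\alpha N)$ has no repeated clause w.h.p. Hence, for fixed $\eta>0$ and uniformly for bounded $\alpha$, there is a coupling such that
\begin{equation}\label{coupling}
G_{\max(\alpha-\eta,0)}\subset F_K(N,\alpha N)\subset G_{\alpha+\eta}\qquad\text{w.h.p.}
\end{equation}
Put $P(\alpha)=\bP(G_\alpha\text{ is $J$-satisfiable})$. This is a non-increasing polynomial function of $\alpha$, and $P(0)=1$ if $J\neq\emptyset$. Counting SAT assignments gives $P(2^K)\leq(2/e)^N$.

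\subsection{General tools}

We use Bourgain's theorem from the appendix of \cite{Fri99}, in the strengthened form noted in \cite{Fri05} and stated in \cite[Section 2]{FHPS}. Here $\mu_p$ is the law of a random subset $y$ of a finite set, in which each element is present independently with probability $p$.

\begin{theo}[Bourgain]\label{bourgain}
For all $C,\epsilon>0$ there exist $p_0,\delta_0>0$ and an integer $t$ with the following property. Let $Y$ be an increasing family of subsets of a finite set, and suppose that
\[
p\leq p_0,\qquad \epsilon<\mu_p(Y)<1-\epsilon,\qquad p\,\frac{\mathrm{d}\mu_p(Y)}{\mathrm{d}p}\leq C.
\]
Then, with probability at least $\delta_0$, the random set contains a set $B$ such that $|B|\leq t$ and $\mu_p(Y\mid y\supset B)\geq\mu_p(Y)+\delta_0$.
\end{theo}

Call a formula \emph{sparse} if, for every $k$, any $k$ of its clauses involve at least $2k$ variables. Hall's theorem, applied to two copies of each clause, gives the following.

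\begin{clai}\label{hall}
In a sparse formula one can choose two variables from each clause so that no variable is chosen twice.
\end{clai}

\subsection{Proof of Theorem \ref{general} (main steps)}

Let $\bv=(v_1,u_1,\ldots,v_t,u_t)$ be a list of $2t$ distinct variables. A formula is \emph{$\bv$-twinned} if it has a witness $X$ with $X_{v_j}=X_{u_j}$ for every $j$. By symmetry,
\[
P_t(\alpha)=\bP(G_\alpha\text{ is $\bv$-twinned})
\]
does not depend on the list. It is non-increasing in $t$ and is at most $P(\alpha)$. The first lemma says that a wide transition forces $P_t$ to be noticeably smaller than $P$.

\begin{lema}\label{wide}
For every $\epsilon\in(0,\frac12)$ there exist $t$, $N_0$ and $\delta>0$, depending only on $K$ and $\epsilon$, with the following property. If $N\geq N_0$ and the interval $\{\alpha:\epsilon<P(\alpha)<1-\epsilon\}$ is longer than $\epsilon$, then
\[
\int_0^{2^K}\bigl(P(\alpha)-P_t(\alpha)\bigr)\ud\alpha\geq\delta .
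\]
\end{lema}

The \emph{degree} of a variable is the number of clauses that contain it, and a variable of degree $0$ is \emph{isolated}. A formula is \emph{$(t,\gamma)$-flexible} if there is a set $V$ of at least $(1-\gamma)N$ variables such that the formula is $\bv$-twinned whenever all the $v_j$ lie in $V$ and all the $u_j$ are isolated. The second lemma shows that such lists are the only ones we need to handle.

\begin{lema}\label{split}
For every $t$ and $\eta\in(0,1)$ there exist $\gamma>0$ and $N_0$, depending only on $K$, $t$ and $\eta$, such that for $N\geq N_0$ and $\alpha\leq2^K$,
\[
P_t(\alpha)\geq\bP\bigl(G_\alpha\text{ is $(t,\gamma)$-flexible}\bigr)-\eta .
\]
\end{lema}

These two lemmas hold for all $m$, $\Phi$ and $J$. The size of $\cR$ enters in the next two.

\begin{lema}\label{flex}
Suppose that $\ln|\cR|=o(N)$. For fixed $t$ and $\gamma,\eta\in(0,1)$, uniformly in $\alpha\leq2^K$,
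\[
\bP\bigl(G_\alpha\text{ is $(t,\gamma)$-flexible}\bigr)\geq P(\alpha+\eta)-o(1).
\]
\end{lema}

\begin{lema}\label{low}
Suppose that $\ln|\cR|=o(N)$ and $J\neq\emptyset$. Then $P(\alpha)\to1$ for every fixed $\alpha<\frac1{K(K-1)}$.
\end{lema}

We first deduce the theorem. By Lemmas \ref{split} and \ref{flex}, for every fixed $t$ and $\eta$,
\[
\int_0^{2^K}(P-P_t)\ud\alpha\leq\int_0^{2^K}\bigl(P(\alpha)-P(\alpha+\eta)\bigr)\ud\alpha+2^K\eta+o(1)\leq(2^K+1)\eta+o(1).
\]
The left side thus tends to $0$ for every $t$. By Lemma~\ref{wide}, for each $\epsilon$ and all large $N$, the interval where $\epsilon<P<1-\epsilon$ has length at most $\epsilon$.

Choose $\alpha_N\leq2^K$ with $P(\alpha_N)=\frac12$. Lemma~\ref{low} gives $\alpha_N\geq\frac1{K(K-1)}-o(1)$. It follows that $P((1-\epsilon)\alpha_N)\to1$ and $P((1+\epsilon)\alpha_N)\to0$ for every $\epsilon\in(0,1)$. The coupling \eqref{coupling} turns this into \eqref{sharp}. \qed

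\subsection{Detailed proofs}

\subsubsection{Lemma \ref{wide}}

\begin{proof}
For large $N$ the interval lies in $[0,2^K]$. Since $\int|P'|\leq1$, we have $|P'|>2/\epsilon$ on a set of measure at most $\epsilon/2$. The interval therefore has a subset $\mathcal A$ of measure at least $\epsilon/2$ on which $\alpha|P'(\alpha)|\leq C:=2^{K+1}/\epsilon$.

Let $\alpha\in\mathcal A$, and apply Theorem~\ref{bourgain} to the family of formulas that are not $J$-satisfiable. With probability at least $\delta_0$, the formula $G_\alpha$ contains some $B$ with at most $t$ clauses which, regarded as a fixed formula, satisfies
\begin{equation}\label{boost}
\bP(G_\alpha\cup B\text{ is $J$-satisfiable})\leq P(\alpha)-\delta_0 .
\end{equation}
For $k\leq t$, the expected number of sets of $k$ clauses of $G_\alpha$ on fewer than $2k$ variables is $O(N^{2k-1}p^k)$. This is $O(1/N)$, because $p=O(N^{1-K})$ and $K\geq3$. So for large $N$ some sparse $B$ with at most $t$ clauses satisfies \eqref{boost}.

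By Claim~\ref{hall}, choose variables $v_j,u_j$ in the $j$th clause of $B$, all distinct. The law of $G_\alpha$ and the statistic $\Phi$ are invariant under negating variables. We may therefore assume that $v_j$ is positive and $u_j$ is negative in that clause. Every matrix with $X_{v_j}=X_{u_j}$ for all $j$ then satisfies $B$, so the left side of \eqref{boost} is at least $P_t(\alpha)$. Hence $P-P_t\geq\delta_0$ on $\mathcal A$, and we can take $\delta=\delta_0\epsilon/2$.
\end{proof}

\subsubsection{Lemma \ref{split}}

\begin{proof}
Call $\bv$ \emph{admissible} for a formula $F$ if $F$ is $\bv$-twinned and all the $u_j$ are isolated in $F$. Given such a pair, choose any set $E$ of occurrences of $v_1,\ldots,v_t$ in $F$. In each chosen occurrence replace $v_j$ by $u_j$, keeping the sign, and call the result $F'$.

Each new clause has $K$ distinct variables, and substituting $v_j$ for $u_j$ recovers the clause it came from. Thus $|F'|=|F|$, and for fixed $\bv$ the map $(F,E)\mapsto F'$ is injective. A witness for $F$ with $X_{v_j}=X_{u_j}$ for all $j$ also satisfies $F'$, so $F'$ is $\bv$-twinned. Formulas of equal size are equally likely. Summing over the at most $N^{2t}$ lists, we obtain
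\begin{equation}\label{count}
N^{2t}P_t(\alpha)\geq\bE\Biggl[\;\sum_{\bv\text{ admissible for }G_\alpha}\ \prod_{j=1}^t2^{\deg v_j}\Biggr].
\end{equation}

Put $\pi_k=e^{-K\alpha}(K\alpha)^k/k!$. By Chebyshev's inequality, for each fixed $k$, the proportion of variables of degree $k$ differs from $\pi_k$ by $o(1)$ in probability, uniformly in $\alpha\leq2^K$. The key identity is
\[
\sum_{k\geq0}2^k\pi_k=e^{K\alpha}=\frac1{\pi_0}.
\]
Let $\zeta=\eta/(7t)$. Choose $\Delta$ such that $\sum_{k>\Delta}2^k\pi_k\leq\zeta$ for all $\alpha\leq2^K$, and put $\gamma=2^{-\Delta}\zeta$. W.h.p.\ there are at least $(1-\zeta)e^{-K\alpha}N$ isolated variables, and
\[
\sum_{v:\,\deg v\leq\Delta}2^{\deg v}\geq(e^{K\alpha}-2\zeta)N.
\]

Suppose that these two bounds hold and that $G_\alpha$ is $(t,\gamma)$-flexible, with set $V$. Restricting the last sum to $V$ lowers it by at most $\zeta N$. Now choose the entries of $\bv$ one at a time, with each $v_j$ in $V$ and of degree at most $\Delta$, and each $u_j$ isolated. Avoiding earlier entries costs $O(1)$ at each step. For large $N$, the sum inside \eqref{count} is therefore at least
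\[
\bigl((1-4\zeta)e^{K\alpha}N\bigr)^t\bigl((1-2\zeta)e^{-K\alpha}N\bigr)^t\geq(1-6t\zeta)N^{2t}.
\]
Hence $P_t(\alpha)\geq\bP(G_\alpha\text{ is $(t,\gamma)$-flexible})-6\eta/7-o(1)$. The error term comes only from the degree counts, so it does not depend on $m$, $\Phi$ or $J$.
\end{proof}

\subsubsection{Lemmas \ref{flex} and \ref{low}}

Put $\psi(c)=(1,\phi(c))\in\mathbb Z\times\Gamma$. A family of columns $(c_i)_{i\in S}$ is \emph{dissociated} if the sums $\sum_{i\in T}\psi(c_i)$, for $T\subset S$, are all different. The family \emph{generates} a column $c$ if
\begin{equation}\label{gen}
\psi(c)=\sum_{i\in S}\varepsilon_i\psi(c_i)\qquad\text{for some }\varepsilon_i\in\{-1,0,1\}.
\end{equation}
Let $D=\log_2((N+1)|\cR|)$. Under the hypothesis of the two lemmas, $D=o(N)$.

\begin{clai}\label{exchange}
Consider a family of at most $N$ columns.
\begin{itemize}
\item[(i)] If it is dissociated, it has at most $D$ members.
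\item[(ii)] A maximal dissociated subfamily generates every member of the family.
\item[(iii)] If it generates $c$, there is a family of the same size, with the same sum of $\phi$, that contains $c$.
\end{itemize}
\end{clai}

\begin{proof}
(i) Complete the columns indexed by $T$ to an $m\times N$ matrix, using zero columns. The value of $\Phi$ on this matrix and the number $|T|$ determine $\sum_{i\in T}\psi(c_i)$. Hence $2^{|S|}\leq(N+1)|\cR|$.

(ii) Adding a further member $c$ creates two different subsets with equal sums. Remove their intersection. One of them must contain $c$, and solving for $\psi(c)$ gives \eqref{gen}.

(iii) Take $c$ once, and take each $c_i$ exactly $1-\varepsilon_i$ times. The sum of $\psi$ is unchanged, and its first coordinate is the size of the family.
\end{proof}

\begin{proof}[Proof of Lemma \ref{flex}]
Obtain $G_\alpha$ from $G_{\alpha+\eta}$ by deleting each clause independently with probability $\eta/(\alpha+\eta)\geq\theta:=\eta/(2^K+1)$. W.h.p.\ $G_{\alpha+\eta}$ has at most $2^{K+1}N$ clauses. Condition on a $J$-satisfiable outcome of $G_{\alpha+\eta}$ within this bound, and fix a witness $X$ before making the deletions. It suffices to show that $G_\alpha$ is then $(t,\gamma)$-flexible w.h.p., uniformly in the outcome.

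Give the variables independent uniform colours in $\{1,\ldots,2t\}$. Let $I_k$ be the set of variables of colour $k$ that are isolated in $G_\alpha$. Put $\gamma'=\gamma/(2t)$ and $\Delta=K2^{K+2}/\gamma'$.

Consider a fixed set $U$ of more than $\gamma'N$ variables. At most $\gamma'N/2$ variables have degree above $\Delta$ in $G_{\alpha+\eta}$. A greedy choice therefore finds in $U$ at least $\gamma'N/(2K\Delta+2)$ variables of degree at most $\Delta$, no two of which share a clause of $G_{\alpha+\eta}$. These belong to $I_k$ independently, each with probability at least $\theta^\Delta/(2t)$. Thus
\begin{equation}\label{hit}
\bP(U\cap I_k=\emptyset)\leq e^{-c_0N},
\end{equation}
where $c_0>0$ depends only on $K,t,\gamma,\eta$.

We next use a union bound of the kind familiar from sample compression \cite{LW}. For a set $S$ of variables, let $U(S)$ be the set of those $v$ for which $X_v$ is not generated by $(X_i)_{i\in S}$. There are $e^{o(N)}$ sets $S$ of size at most $D$. By \eqref{hit}, w.h.p.\ every $I_k$ meets every $U(S)$ with $|S|\leq D$ and $|U(S)|>\gamma'N$. Assume that this holds.

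Let $S_k\subset I_k$ index a maximal dissociated subfamily of $(X_i)_{i\in I_k}$. By Claim~\ref{exchange}, $|S_k|\leq D$ and $U(S_k)\cap I_k=\emptyset$. Hence $|U(S_k)|\leq\gamma'N$. The complement $V$ of $\bigcup_kU(S_k)$ has at least $(1-\gamma)N$ elements, and for $v\in V$ each of the $2t$ families $(X_i)_{i\in I_k}$ generates $X_v$.

Finally, take a list $\bv$ with all $v_j$ in $V$ and all $u_j$ isolated, and put $c_j=X_{v_j}$. By Claim~\ref{exchange}(iii), rewrite the columns on $I_{2j-1}$ and on $I_{2j}$ so that each of these two sets carries a copy of $c_j$. Then permute the columns of the isolated variables so that one copy sits at $u_j$ and, if $v_j$ is isolated, the other sits at $v_j$. The value of $\Phi$ has not changed, and neither has the column of any non-isolated variable. The new matrix shows that $G_\alpha$ is $\bv$-twinned.
\end{proof}

\begin{proof}[Proof of Lemma \ref{low}]
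Following \cite{ES}, choose $X$ with $\Phi(X)\in J$ and with as few distinct columns as possible. Its distinct columns are dissociated. Otherwise there would be disjoint non-empty sets $T,T'$ of them with equal sums of $\psi$, and hence with equal sizes. We could then trade one copy of each column in $T$ for one copy of each column in $T'$, and repeat until a column of $T$ disappeared. So $X$ has at most $D$ distinct columns, and at least $(N-D)/2$ disjoint pairs of equal columns.

For $\alpha<\frac1{K(K-1)}\leq\frac16$, w.h.p.\ $G_\alpha$ has at most $N/5$ clauses and each of its components has at most one cycle \cite{KL}. Any $k$ clauses then involve at least $(K-1)k\geq2k$ variables, so Claim~\ref{hall} applies. Permute the columns of $X$ so that the two variables chosen in each clause receive equal columns. Complement one of the two where needed, so that the two literals take opposite values in every row. The result is a witness.
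\end{proof}

\subsection{Tuples of any size: proof of Theorem \ref{resolution}}

We may assume $\epsilon<1$. Let $J^w$ be the set of distance matrices within $w$ of $d$, and let $P^w$ and $P^w_t$ be the corresponding probabilities. The numbers $a_w=\int_0^{2^K}P^w\ud\alpha$ are non-decreasing in $w$ and lie in $[0,2^K]$.

Take $t$ and $\delta$ from Lemma~\ref{wide}, applied with $\epsilon/2$. Call $w$ \emph{bad} if the interval where $\epsilon/2<P^w<1-\epsilon/2$ is longer than $\epsilon/2$.

Overwriting the columns of $t$ isolated variables changes each distance by at most $t$. So a $J^{w-t}$-satisfiable formula is $(t,\gamma)$-flexible with respect to $J^w$, for every $\gamma$. By Lemma~\ref{split}, for large $N$ and all $w\geq t$,
\[
P_t^w(\alpha)\geq P^{w-t}(\alpha)-2^{-K-1}\delta\qquad(0\leq\alpha\leq2^K).
\]
Lemma~\ref{wide} now gives $a_w-a_{w-t}\geq\delta/2$ for every bad $w\geq t$. Since $\sum_{w\geq t}(a_w-a_{w-t})\leq t2^K$, at most $t+t2^{K+1}/\delta$ values of $w$ are bad.

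For the other values, choose $\beta_w$ with $P^w(\beta_w)=\frac12$, or put $\beta_w=0$ if $J^w$ is empty. The conclusion follows from \eqref{coupling} with $\eta=\epsilon/2$. \qed

\section{Coarse thresholds: a rigid metric}\label{seccoarse}

A formula is a \emph{forest} if its variable--clause incidence graph has no cycle. Any $k\geq1$ clauses of a forest involve at least $(K-1)k+1$ variables. We say that $F$ \emph{embeds} in $H$ if $F$ becomes a subset of $H$ after an injective renaming of its variables and the negation of some of them.

We shall build a matrix $X$ with two properties. Its distance matrix determines it up to an isometry of the cube, and the clauses that it satisfies form a forest $H$. A formula then realizes this distance matrix exactly when it embeds in $H$. We choose $H$ so that, at low density, cycles are w.h.p.\ the only obstacle.

\subsection{Three lemmas}

The construction uses the following results, proved in Sections \ref{pfhost}--\ref{pfweigh}. The parameter $r$ equals $2$ until Section~\ref{sechigher}.

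\begin{lema}\label{host}
For every $r\geq2$ there is $\alpha_0=\alpha_0(K,r)\in(0,\frac1{K(K-1)})$ with the following property. For $N^{1/(r+1)}\leq n\leq N$ there is a forest $H_0$ on $n$ variables such that:
\begin{itemize}
\item[(i)] the two constant assignments and the $n$ unit vectors satisfy $H_0$;
\item[(ii)] for every fixed $\alpha\leq\alpha_0$, w.h.p.\ the clauses in the tree components of $F_K(N,\alpha N)$ embed in the disjoint union of $\lfloor N/n\rfloor$ copies of $H_0$.
\end{itemize}
\end{lema}

\begin{lema}\label{sample}
Every forest has a random SAT assignment $\xi$ with the following property. If $\rho$ is an assignment of at most $K$ variables that falsifies no clause of the forest, then $\xi$ extends $\rho$ with probability at least $\kappa=(2K)^{-K-2}$.
\end{lema}

\begin{lema}\label{weigh}
Let $s$ be large and $L=\lfloor\frac1{10}s\log_2s\rfloor$. There exist $y_1,\ldots,y_L\in\{0,1\}^s$ such that the only solution in non-negative integers of
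\[
\sum_{z=1}^L\nu_z=L,\qquad\sum_{z=1}^L\nu_zy_z=\sum_{z=1}^Ly_z
\]
is $\nu_1=\cdots=\nu_L=1$.
\end{lema}

The last lemma is a variant of the coin-weighing bound of Erd\H{o}s and R\'enyi \cite{ER}, proved by their method. It accounts for the logarithm in Theorem~\ref{coarse}.

\subsection{Proof of Theorem \ref{coarse}}\label{construction}

Put
\[
n=\bigl\lceil\sqrt{N/\ln N}\,\bigr\rceil,\qquad s=\lceil\sqrt n\,\rceil,\qquad L=\bigl\lfloor\tfrac1{10}s\log_2s\bigr\rfloor,\qquad q=\Bigl\lceil\frac N{nL}\Bigr\rceil .
\]
Since $\log_2s$ has order $\ln N$, both $L$ and $qs$ are $O(n)$. Write $[k]=\{1,\ldots,k\}$. The set $\Omega=[n]\times[q]\times[L]$ has between $N$ and $2N$ elements $(a,g,z)$, which we use as variables for the moment. A \emph{block} is a subset on which $(g,z)$ is constant. Let $H$ be the forest formed by a copy of $H_0$ on each block.

\paragraph{The rows.}
We define a matrix $\hat X$ with columns indexed by $\Omega$ by listing its rows, each a $\{0,1\}$-valued function of $(a,g,z)$.
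\begin{itemize}
\item The \emph{basic rows} are the zero function, which comes first, and the indicators $\one_{a=i}$, $\one_{g=j}$, $\one_{z=l}$, for $i\in[n]$, $j\in[q]$, $l\in[L]$.
\item The \emph{weighing rows} are $y_z(k)$ and $\one_{g=j}\,y_z(k)$, for $k\in[s]$ and $j\in[q]$. Here $y_z(k)$ is the $k$th coordinate of the vector $y_z$ of Lemma~\ref{weigh}.
\item The remaining rows come in groups called \emph{tests}. A test is given by maps $h:[q]\to[K]$ and $h':[L]\to[K]$, and by SAT assignments $\xi^{uv}$ of $H_0$, for $u,v\in[K]$. It contributes the rows
\[
\one_{h(g)=u},\quad\one_{h'(z)=v},\quad\one_{h(g)=u}\one_{h'(z)=v},\quad\xi^{uv}(a),\quad\one_{h(g)=u}\one_{h'(z)=v}\,\xi^{uv}(a),
\]
and the sum of the rows of the last kind, which is $\xi^{h(g)h'(z)}(a)$.
\end{itemize}
Every non-basic row is either a sum of earlier rows or the product of two earlier rows. On each block, every row is constant, a unit vector, or one of the $\xi^{uv}$. So $\hat X$ satisfies $H$, by Lemma~\ref{host}(i).

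\begin{clai}\label{exact}
One can choose $O_K(\ln N)$ tests so that the only $K$-clauses satisfied by $\hat X$ are those of $H$.
\end{clai}

\begin{proof}
Choose $h$ and $h'$ uniformly and the $\xi^{uv}$ as in Lemma~\ref{sample}, all independently. Fix a $K$-clause on $\Omega$ that is not in $H$. With probability at least $K^{-2K}$, the maps $h$ and $h'$ are injective on the values of $g$ and $z$ that occur in it. In that case the row $\xi^{h(g)h'(z)}(a)$ uses independent assignments on the different blocks that the clause meets.

On each of these blocks, the partial assignment that makes the literals of the clause false does not falsify a clause of $H$. So the row violates the clause with probability at least $K^{-2K}\kappa^K$. There are at most $(4N)^K$ clauses, and a union bound over $O_K(\ln N)$ independent tests completes the proof.
\end{proof}

Fix such tests. The number of rows is $1+n+q+L+s+qs+O_K(\ln N)$. For large $N$ this is at most $C\sqrt{N/\ln N}$, with $C$ an absolute constant.

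\begin{clai}\label{rigid}
Every $\{0,1\}$-matrix $\hat X'$ with the same dimensions and the same distance matrix as $\hat X$ is obtained from $\hat X$ by permuting and complementing columns.
\end{clai}

\begin{proof}
Complement columns of $\hat X'$ so that its first row is zero. Let $d$ be the common distance matrix. In both matrices, rows $k$ and $l$ have scalar product $(d_{1k}+d_{1l}-d_{kl})/2$; this includes the case $k=l$. Therefore, for every polynomial $f$ of degree at most $2$ in the entries of a column,
\begin{equation}\label{moments}
\sum_{c\text{ column of }\hat X'}f(c)=\sum_{c\text{ column of }\hat X}f(c).
\end{equation}
In particular, if $f$ is non-negative on $\{0,1\}$-vectors and vanishes on all columns of $\hat X$, it vanishes on all columns of $\hat X'$.

Any affine relation between the rows of $\hat X$ thus passes to $\hat X'$, as we see by squaring it. So does any relation $c_j=c_kc_l$. For this we use Rosenberg's polynomial \cite{Ros}
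\[
c_kc_l-2c_j(c_k+c_l)+3c_j,
\]
which is non-negative on $\{0,1\}^3$ and is zero exactly when $c_j=c_kc_l$.

Each of the three families of basic indicators sums to $1$. The basic entries of a column of $\hat X'$ therefore single out an element $(a,g,z)$ of $\Omega$. The relations defining the other rows force the whole column to equal column $(a,g,z)$ of $\hat X$. Let $\nu(a,g,z)$ be the number of times that this column occurs in $\hat X'$.

Fix $i$ and $j$. Apply \eqref{moments} to the product of the entries in rows $\one_{a=i}$ and $\one_{g=j}$, and then to the product of the entries in rows $\one_{a=i}$ and $\one_{g=j}\,y_z(k)$, for each $k$. This gives
\[
\sum_z\nu(i,j,z)=L,\qquad\sum_z\nu(i,j,z)\,y_z=\sum_zy_z .
\]
By Lemma~\ref{weigh}, all the multiplicities equal $1$.
\end{proof}

\paragraph{The metric.}
Keep $N$ columns of $\hat X$, including $\lfloor N/n\rfloor$ whole blocks. Call the resulting matrix $X$, and let $d_N$ be its distance matrix. Claim~\ref{rigid} holds for $X$ as well. Indeed, take $X'$ with distance matrix $d_N$, complement columns to make its first row zero, and append the discarded columns. The proof of the claim shows that the result has the same columns as $\hat X$, so $X'$ has the same columns as $X$.

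Together with Claim~\ref{exact}, this shows that a formula is $\{d_N\}$-satisfiable if and only if it embeds in the part of $H$ on the kept variables. Deleting repeated rows of $X$ does not change this property, so we may take the points to be distinct.

A formula that embeds in $H$ is a forest. Conversely, by Lemma~\ref{host}(ii), the probability that $F_K(N,\alpha N)$ is a forest and fails to embed tends to $0$. Hence, for $\alpha\leq\alpha_0$,
\begin{equation}\label{equiv}
\bP\bigl(F_K(N,\alpha N)\text{ is $\{d_N\}$-satisfiable}\bigr)=\bP\bigl(F_K(N,\alpha N)\text{ is a forest}\bigr)+o(1).
\end{equation}

It remains to count cycles. Let $M=\lfloor\alpha N\rfloor$, and write $(x)_\ell$ for the falling factorial. For $\ell\geq2$, the expected number of cycles through $\ell$ of the $M$ drawn clauses is
\[
\frac{(M)_\ell(N)_\ell}{2\ell}\left(\frac{K(K-1)}{N(N-1)}\right)^{\ell}.
\]
This tends to $\lambda^\ell/(2\ell)$ and is at most $(\lambda N/(N-1))^\ell$. As $\lambda<1$, the contribution of long cycles is uniformly small. By the usual method of moments \cite{JLR}, the counts for finitely many lengths converge to independent Poisson variables. The right side of \eqref{equiv} therefore tends to
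\[
\exp\Bigl(-\sum_{\ell\geq2}\frac{\lambda^\ell}{2\ell}\Bigr)=e^{\lambda/2}\sqrt{1-\lambda},
\]
which proves Theorem~\ref{coarse}. \qed

\subsection{Proof of Lemma \ref{host}}\label{pfhost}

A tree with $k$ clauses has an incidence graph with $Kk$ edges, each carrying a sign. There are at most $4^{Kk}$ rooted plane trees with that many edges. So, up to renaming variables, there are at most $8^{Kk}$ such formulas. Put
\[
b=4K8^K,\qquad k_0=\lfloor\log_bn\rfloor,\qquad\alpha_0=\frac{b^{-r-2}}{8^KK!}.
\]
For $1\leq k\leq k_0$, let $H_0$ contain $\lfloor nb^{-k}\rfloor$ copies of each tree with $k$ clauses, all on disjoint sets of variables. This uses at most $n\sum_{k\geq1}Kk(4K)^{-k}<n$ variables. The remaining variables are isolated.

Root each component at a variable, so that each clause has one parent variable and $K-1$ children. Going down from the roots, negate children as needed to leave exactly one positive literal in every clause. Each clause then also has at least two negative literals, which gives (i). These negations do not affect (ii).

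For $k\leq k_0$, the union of $\lfloor N/n\rfloor$ copies of $H_0$ contains at least $Nb^{-k}/4$ disjoint copies of each tree with $k$ clauses. Let $Y_k$ count the tree components of $F_K(N,\alpha N)$ with $k$ clauses. It suffices to show that w.h.p.\ $Y_k\leq Nb^{-k}/4$ for all $k\geq1$, and $Y_k=0$ for all $k>k_0$.

Any $k$ given clauses are all present with probability at most $p^k$, where $p=\alpha N/\cN$. Also $N^{K-1}p\leq K!\,\alpha$ for $N\geq2K$. The expected number of subtrees with $k$ clauses is thus at most
\[
8^{Kk}N^{(K-1)k+1}p^k\leq Nb^{-(r+2)k}.
\]
For $k=k_0+1$ this is at most $Nn^{-r-2}=o(1)$. So w.h.p.\ no tree component has more than $k_0$ clauses.

Markov's inequality gives $\bP(Y_k>Nb^{-k}/4)\leq4b^{-k}$. For each fixed $k$ this probability also tends to $0$, by the bounded differences inequality: we have $\bE Y_k\leq Nb^{-k}/8$, and changing one clause changes $Y_k$ by at most $2K+2$. By dominated convergence the sum of these probabilities over $k$ tends to $0$, which proves (ii). \qed

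\subsection{Proof of Lemma \ref{sample}}

Root each component at a variable. Give each variable a uniform bit, and let each clause designate one of its children uniformly, all independently. Visit the clauses from the roots downwards. Whenever a clause is violated, flip its designated child. A variable is a child of at most one clause, so this produces a SAT assignment $\xi$.

Extend $\rho$ as follows. While some clause has all its children in the domain and its parent outside, add the parent, with the value that satisfies that clause. After $j\geq1$ steps the domain has at most $K+j$ variables and contains $j$ whole clauses. Hence $(K-1)j+1\leq K+j$, which gives $j\leq2$. Let $U$ be the final domain, so that $|U|\leq K+2$.

Every clause with all its children in $U$ lies inside $U$, and we claim that the extended $\rho$ satisfies it. If no step was made, this is the hypothesis on $\rho$. If $j\geq1$ steps were made, the $j$ clauses used are satisfied by construction. No further clause fits inside $U$, because $(K-1)(j+1)+1>K+j$.

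At most $K+2$ clauses have children both inside and outside $U$. With probability at least $(2K)^{-K-2}$, each of them designates a child outside $U$, and the initial bits on $U$ agree with the extended $\rho$. On this event, induction from the roots shows that no variable of $U$ is flipped. \qed

\subsection{Proof of Lemma \ref{weigh}}\label{pfweigh}

Choose the $y_z$ independently and uniformly. Fix a non-negative integer vector $\nu$ with sum $L$, and suppose that exactly $k\geq1$ of its entries differ from $1$. By the Erd\H{o}s--Littlewood--Offord inequality \cite{Erd}, each coordinate of $\sum_z(\nu_z-1)y_z$ vanishes with probability at most
\[
2^{-k}\binom k{\lfloor k/2\rfloor}\leq\min\bigl(\tfrac12,k^{-1/2}\bigr).
\]
The $s$ coordinates are independent.

There are at most $4^L$ vectors $\nu$ in all. For a given $k$ there are at most $(4L)^k$, since the $k$ exceptional entries sum to $k$. Treat $k\leq\sqrt s$ and $k>\sqrt s$ separately. The expected number of unwanted solutions is at most
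\[
\sqrt s\,(4L)^{\sqrt s}\,2^{-s}+4^Ls^{-s/4}.
\]
As $4^L\leq s^{s/5}$, this tends to $0$. \qed

\section{Finer patterns: proof of Theorem \ref{higher}}\label{sechigher}

\subsection{Overlaps of bounded order}

The list of overlaps of even order at most $r$ is an additive statistic with at most $(N+1)^{m^r}$ values. Theorem~\ref{general} gives the first statement of (a).

For the example, we repeat Section~\ref{construction} with
\[
n=\bigl\lceil(N/\ln N)^{1/r}\bigr\rceil,\qquad q=\Bigl\lceil\frac N{n^{r-1}L}\Bigr\rceil,
\]
and with $s$ and $L$ defined from $n$ as before. Again $qs=O(n)$, and Lemma~\ref{host} applies. Blocks are now indexed by $(g,z,e_1,\ldots,e_{r-2})\in[q]\times[L]\times[n]^{r-2}$, and we add the indicators of the values of each $e_k$ to the basic rows.

A test now has one random map to $[K]$ for each of the $r$ block coordinates, and $K^r$ independent assignments $\xi$. We form its products two factors at a time and include the partial products as rows. The proof of Claim~\ref{exact} applies with $K^{-rK}$ in place of $K^{-2K}$. There are $O(n)$ rows in total.

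Prescribe all overlaps of even order at most $r$. These include the distances, so the proof of Claim~\ref{rigid} again shows that, once the first row is made zero, every column of $\hat X'$ is a column of $\hat X$. Adding the zero row to a set of rows, or removing it, does not change their overlap. Since $r$ is even, the overlaps of odd order below $r$ are therefore also determined. So \eqref{moments} holds for all polynomials of degree at most $r$.

Multiply the two products at the end of that proof by one indicator for each of $e_1,\ldots,e_{r-2}$. The resulting polynomials have degree $r$, and they give the equations of Lemma~\ref{weigh} for each value of $(a,g,e_1,\ldots,e_{r-2})$. All multiplicities equal $1$, and the rest of the proof is unchanged.

\subsection{Tuples up to isometry}

Let $\Phi$ count the columns in each class $\{c,\bar c\}$. This is an additive statistic, and two tuples have the same value exactly when an isometry of the cube maps one to the other. It takes at most $\binom{N+2^m}{2^m}$ values, which is $e^{o(N)}$ when $2^m=o(N)$. Theorem~\ref{general} gives the first statement of (b).

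For the example, take $H_0$ from Lemma~\ref{host} with $n=N$ and $r=2$. Let the rows of $X$ be $O(\ln N)$ independent SAT assignments of $H_0$, drawn as in Lemma~\ref{sample}. Each clause outside $H_0$ is violated by each row with probability at least $\kappa$. By a union bound, for some outcome the clauses satisfied by $X$ are exactly those of $H_0$. A formula is then satisfied by an image of $X$ under an isometry of the cube if and only if it embeds in $H_0$. The limit \eqref{limit} follows as in \eqref{equiv}. \qed

\section{Discussion and Conclusion}\label{secconcl}

Theorem~\ref{general} gives a reason why Theorem~\ref{pairs} needs no assumption on the allowed distances. For $K\geq3$, every feasible condition on an additive statistic is sharp, provided that the value of the statistic can be written with $o(N)$ bits. A single distance takes about $\log_2N$ bits. The distance matrices in Theorem~\ref{coarse} take $O(N)$ bits, so the hypothesis $\ln|\cR|=o(N)$ cannot be weakened to $\ln|\cR|=O(N)$.

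The assumption $K\geq3$ is also necessary. For $K=2$, asking for two SAT assignments at distance $N$ amounts to solving random linear equations modulo $2$ with two variables each. That problem has a coarse threshold \cite{CD}.

Several questions remain. We have not decided what happens for $m\sim c\sqrt{N/\ln N}$ with a small constant $c$. Our coarse examples lie at low clause density, where the formula has only small components, and we do not know whether a metric of the same size can have a coarse transition at densities near the satisfiability threshold. Finally, the proof of sharpness is qualitative. It gives neither a polynomial bound on the window nor the convergence of $\alpha_N$ for a fixed pattern of normalized distances.

\end{document}
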